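\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf
A Margolus--Levitin Theorem for Quantum Systems Driven by Time-Dependent Potentials
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

The Margolus--Levitin speed limit is false for general time-dependent Hamiltonians. In this article we recover it, with a different constant, for systems driven by a time-dependent potential. The drift is fixed and nonnegative, and is either a Schr\"odinger operator, such as the kinetic energy, or a matrix with nonpositive off-diagonal entries. We show that if the potential is nonnegative, reaching an orthogonal state in time $T$ requires a time-averaged energy of at least $\hbar/(10T)$. For states with disjoint position distributions we find the best constants, counting the drift energy alone and allowing potentials of any sign. The time integral of this energy is at least $\hbar\ln2$ for two such states, and at least $\hbar[\ln2+(n-2)\ln(3\sqrt3/2)]$ for $n$ of them. A single particle on a line approaches these values as the overlaps tend to zero. The sharp bounds follow from a comparison of real and imaginary time, in which the singular control of frictionless atom cooling is a case of equality.

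\end{abstract}

\section{INTRODUCTION}

The transient energy $\overline E$ of a quantum control process is the mean energy of the system, averaged over the duration $T$ of the process. How small the product $\overline ET$ can be matters in several areas. It limits the frictionless cooling of trapped atoms and the approach to absolute zero \cite{Chen10}, and it underlies the standard estimate of the number of logical operations that a physical device can perform \cite{Lloyd00}.

The search for a universal bound began with isolated systems. Margolus and Levitin proved that a constant Hamiltonian $H\geq0$ needs $\overline ET\geq\pi\hbar/2$ to reach an orthogonal state, and they also treated long sequences of orthogonal states \cite{Margolus98}. The argument extends to Hamiltonians that commute at different times \cite{Andersson19}. An extension to general driven systems was proposed in \cite{Deffner13} and disputed in \cite{Okuyama18}. H\"ornedal and S\"onnerborn then showed that no such extension exists, since a nonnegative time-dependent Hamiltonian can reach an orthogonal state with $\overline ET$ arbitrarily small \cite{Hornedal23}.

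Many control experiments, however, do not have an arbitrary Hamiltonian at their disposal. The kinetic energy is fixed and only the potential is shaped. For the expansion of a harmonic trap, Chen and Muga found that time and transient energy remain conjugate \cite{Chen10}. Stefanatos and Li identified the minimizer as a singular control and explained the conjugacy through a dual time-optimal problem \cite{Stefanatos11}. Their bound depends on the expansion factor and concerns harmonic potentials only. For general potentials, Hamazaki derived speed limits from the continuity equation \cite{Hamazaki22}. These control the change of an observable in terms of its gradient, or the change of an entropy, so they are not bounds in terms of distinguishability alone.

In the present article we show that the conjugacy is a general property of control by potentials. We consider a fixed drift $H_0\geq0$, which is a Schr\"odinger operator or a matrix with nonpositive off-diagonal entries, and a real potential with no bound on its amplitude or its rate of change. We prove that the time integral of $\langle H_0\rangle$ is at least $\hbar$ times the Jensen--Shannon divergence between the initial and final position distributions. We also find, for every $n$, the least value of this integral for passing through $n$ distributions with vanishing overlaps. For nonnegative potentials we prove that $\overline ET\geq\hbar/10$ between any two orthogonal states. This last constant is not claimed to be optimal. None of the constants depends on the masses, the length scales, the interactions or the number of particles.

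\section{FORMULATION OF THE PROBLEM FOR A GENERAL POTENTIAL}

We set $\hbar=1$ and consider the equation
\begin{equation}
\label{Schrodinger}
i\frac{\partial\psi}{\partial t}=[H_0+V(t,x)]\psi,\quad 0\leq t\leq T,
\end{equation}
on $L^2(X)$, where the real function $V$ is the control. Throughout the text the drift satisfies $H_0\geq0$ and is of one of the following types.

\begin{itemize}
\item[(C)] $X=\R^d$ and $H_0=-\frac12\Delta+U(x)$, with $U$ real, continuous and bounded below.
\item[(D)] $X$ is finite and $H_0$ is a real symmetric matrix with off-diagonal entries $-W_{xy}\leq0$. Integrals over $X$ are then sums.
\end{itemize}

Case (C) covers any number of particles, after their masses are absorbed in the coordinates. The choice $U=0$ makes $H_0$ the kinetic energy. One may also take a trapped interacting system with its ground energy subtracted. Case (D) includes transverse-field spin models and finite Bose--Hubbard systems. We denote by $\E(\psi)=\langle\psi,H_0\psi\rangle$ the quadratic form of $H_0$, by $\E(\cdot,\cdot)$ the corresponding sesquilinear form, and by $\Q$ its domain. In both cases $e^{-tH_0}$ maps nonnegative functions to nonnegative functions.

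A \emph{trajectory} is a normalized weak solution of (\ref{Schrodinger}) with
\begin{equation*}
\psi\in C([0,T];L^2)\cap L^2(0,T;\Q),\quad V\psi\in L^1(0,T;L^2).
\end{equation*}
We write $\rho_t=|\psi_t|^2$ and introduce the costs
\begin{equation}
\label{costs}
A=\int_0^T\E(\psi_t)\,dt,\quad B=\int_0^T\!\!\int_X|V|\rho_t\,dx\,dt.
\end{equation}
We call $A$ the \emph{action}. If $V\geq0$, then $A+B=\overline ET$. The energy is thus counted from the zero levels of the drift and of the potential, and not from the instantaneous ground state of their sum.

The overlap of two probability densities is
\begin{equation*}
F(\rho,\sigma)=\int_X\sqrt{\rho\sigma}.
\end{equation*}
It vanishes when a position measurement distinguishes the two states with certainty. For nonnegative wavefunctions, such as the ground states of two traps, it is their inner product.

\begin{problem}
\label{problem1}
Given $n\geq2$ and $\varepsilon>0$, consider all drifts of type (C) or (D), and all trajectories with times $t_1<\dots<t_n$ such that $F(\rho_{t_j},\rho_{t_l})\leq\varepsilon$ for $j\neq l$. Find the limit $A_n$, as $\varepsilon\rightarrow0$, of the infimum of their actions.
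\end{problem}

We will show that
\begin{equation}
\label{answer}
A_n=\ln2+(n-2)\ln\frac{3\sqrt3}{2}.
\end{equation}
Orthogonal states with overlapping densities require the cost $B$ as well, and are treated in Section \ref{orthogonal}.

\section{SINGULAR SOLUTION AND IMAGINARY TIME}

We first compare the action with a matrix element of $e^{-TH_0}$. In case (C) the inequality below is a dual form of the known fluid dynamical formulation of the Schr\"odinger bridge problem \cite{Zambrini86,Chen16,Gentil17}. We give a direct proof, which also applies to unitary dynamics of type (D).

\begin{theorem}
\label{comparison}
For every trajectory and all real functions $\alpha\in L^1(\rho_0)$, $\beta\in L^1(\rho_T)$,
\begin{equation}
\label{master}
A\geq\int\!\alpha\rho_0+\int\!\beta\rho_T
-\ln\left\langle e^{\alpha}\sqrt{\rho_0},e^{-TH_0}e^{\beta}\sqrt{\rho_T}\right\rangle.
\end{equation}
The bracket is computed with the nonnegative kernel of $e^{-TH_0}$ and may be infinite.
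\end{theorem}

\begin{IEEEproof}
We may assume that $\alpha,\beta$ are bounded. In general one truncates them to $[-l,k]$, lets $l\rightarrow\infty$ by dominated convergence, and then lets $k\rightarrow\infty$ by monotone convergence. Set
\begin{equation*}
f_t=e^{-tH_0}\left(e^{\alpha}\sqrt{\rho_0}\right),\quad w_t=\ln\frac{\sqrt{\rho_t}}{f_t}.
\end{equation*}
Then $w_0=-\alpha$, and Jensen's inequality gives
\begin{equation}
\label{Jensen}
\int\rho_T(\beta-w_T)\leq\ln\left\langle f_T,e^\beta\sqrt{\rho_T}\right\rangle.
\end{equation}
It therefore suffices to show that
\begin{equation}
\label{growth}
\int\rho_Tw_T-\int\rho_0w_0\leq A.
\end{equation}

In case (C), the current $j=\im(\bar\psi\nabla\psi)$ satisfies
\begin{equation}
\label{fluid}
\begin{gathered}
\partial_t\rho+\nabla\cdot j=0,\\
A\geq\int_0^T\!\!\int\left(\frac{|j|^2}{2\rho}+\frac{|\nabla\rho|^2}{8\rho}+U\rho\right).
\end{gathered}
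\end{equation}
We use only (\ref{fluid}) and the continuity of $\rho_t$ in $L^1$. It is shown in Appendix \ref{appendix1} that we may take $U$, $w$ and $\nabla\ln\rho$ to be smooth and bounded with all their derivatives. Since $\nabla\ln f=\nabla\rho/(2\rho)-\nabla w$, integration by parts yields
\begin{align}
\frac{d}{dt}\int\rho w&=\int\left(j\cdot\nabla w+\rho\frac{H_0f}{f}\right)\nonumber\\
&=\int\left(j\cdot\nabla w-\frac{\rho}{2}|\nabla w|^2+\frac{|\nabla\rho|^2}{8\rho}+U\rho\right).
\label{square}
\end{align}
The first two terms of the last integrand add up to at most $|j|^2/(2\rho)$, and (\ref{growth}) follows.

In case (D), we start instead from $f_0=e^\alpha(\sqrt{\rho_0}+\delta)$ and let $\delta\downarrow0$ at the end. Then $f_t>0$ and $w_0\leq-\alpha$. The function $|z|^2\ln|z|$ is $C^1$ with vanishing gradient at $z=0$, so for almost every $t$
\begin{equation}
\label{discrete}
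\frac{d}{dt}\sum_x\rho_xw_x=\sum_{x:\,\psi_x\neq0}\left(\dot\rho_xw_x+\rho_x\frac{(H_0f)_x}{f_x}\right),
\end{equation}
where $\dot\rho_x=-2\sum_{y\neq x}W_{xy}\im(\bar\psi_x\psi_y)$. The diagonal of $H_0$ contributes equally to (\ref{discrete}) and to $\E(\psi)$. For a pair $\{x,y\}$ with $\psi_x\psi_y\neq0$, put $\theta=\arg(\bar\psi_x\psi_y)$ and $s=w_x-w_y$. Its contributions to (\ref{discrete}) and to $\E(\psi)$ are, respectively,
\begin{equation*}
-2W_{xy}|\psi_x\psi_y|(s\sin\theta+\cosh s),\quad-2W_{xy}|\psi_x\psi_y|\cos\theta.
\end{equation*}
The first does not exceed the second, because
\begin{equation*}
\cos\theta-s\sin\theta\leq\sqrt{1+s^2}\leq\cosh s.
\end{equation*}
A pair with $\psi_x\psi_y=0$ contributes a nonpositive amount to (\ref{discrete}) and zero to $\E(\psi)$. So (\ref{growth}) holds again.
\end{IEEEproof}

In case (C) no loss occurs in (\ref{Jensen}) and (\ref{square}) when $\beta=w_T$ and $j=\rho\nabla w$. Substituting $\psi=\sqrt\rho\,e^{iw}$ in (\ref{Schrodinger}), we find that this motion is produced by the feedback
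\begin{equation}
\label{singular}
V_s=-2\frac{H_0\sqrt\rho}{\sqrt\rho}.
\end{equation}
For $U=0$ and $\rho\propto\exp(-x^2/b^2)$ on the line, $V_s=x^2/b^4-1/b^2$. This is a harmonic trap with stiffness $2/b^4$, which is the singular control of \cite{Stefanatos11}. Indeed, on their singular arc $\ddot b=-1/b^3$, and the lowest expanding mode has phase $S=\dot bx^2/(2b)$ up to a function of time. Hence $\sqrt\rho\,e^{-S}\propto\exp(-\kappa x^2/2)$ with $\kappa=(1+b\dot b)/b^2>0$ and $\dot\kappa=-\kappa^2$. Suitably normalized, this Gaussian solves the heat equation, and (\ref{master}) is an equality for quadratic $\alpha,\beta$. The singular arc thus minimizes the kinetic action between its two end densities among all potentials, harmonic or not.

\section{MINIMUM ACTION BETWEEN DISTINGUISHABLE CONFIGURATIONS}

\subsection{Two Configurations}

The right hand side of (\ref{master}) still depends on $H_0$ and $T$. A suitable choice of $\alpha,\beta$ removes both. Recall that the Jensen--Shannon divergence \cite{Lin91} is
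\begin{equation*}
\JS(\rho,\sigma)=\frac12\int\rho\ln\frac{\rho}{m}+\frac12\int\sigma\ln\frac{\sigma}{m},\quad m=\frac{\rho+\sigma}{2}.
\end{equation*}
It is the information that one position measurement provides about which of two equally likely states was prepared.

\begin{theorem}
\label{two}
Every trajectory satisfies
\begin{equation}
\label{JSbound}
A\geq\JS(\rho_0,\rho_T)\geq[1-F(\rho_0,\rho_T)]\ln2.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $m=(\rho_0+\rho_T)/2$, $\alpha=\frac12\ln(\rho_0/m)$ and $\beta=\frac12\ln(\rho_T/m)$. The two integrals in (\ref{master}) converge absolutely and add up to $\JS(\rho_0,\rho_T)$. The bracket is $\langle f,Pg\rangle$, with $P=e^{-TH_0}$, $f=\rho_0/\sqrt m$ and $g=\rho_T/\sqrt m$. Now $f+g=2\sqrt m$, and $0\leq P\leq1$ as an operator. Therefore
\begin{equation*}
4\langle f,Pg\rangle=\langle f+g,P(f+g)\rangle-\langle f-g,P(f-g)\rangle\leq4,
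\end{equation*}
which proves the first inequality. For the second we use the bound \cite{Lin91}
\begin{equation*}
-p\ln p-(1-p)\ln(1-p)\leq2\sqrt{p(1-p)}\,\ln2,
\end{equation*}
valid for $0\leq p\leq1$. We set $p=\rho_0/(2m)$ and integrate against $m$.
\end{IEEEproof}

In case (C) only (\ref{fluid}) was used. By the Cauchy--Schwarz inequality, these relations persist for vector-valued wavefunctions with a Hermitian potential. This covers spin, mixed states and position couplings to an environment. For the same reason the bound is additive over interacting particles.

\begin{corollary}
\label{additive}
Let $X=\R^{d_1}\times\dots\times\R^{d_N}$ and $U=0$, and let $\rho^k(t)$ be the position density of particle $k$ along a trajectory. Choose for each $k$ a finite increasing sequence of times $t^k_i$. Then
\begin{equation}
\sum_k\sum_i\JS\left(\rho^k(t^k_i),\rho^k(t^k_{i+1})\right)\leq A.
\end{equation}
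\end{corollary}

\begin{IEEEproof}
Integrate $\bar\psi\nabla_k\psi$ over the coordinates of the other particles, and write the result as $\frac12\nabla\rho^k+ij^k$. Then $(\rho^k,j^k)$ satisfies the continuity equation. By the Cauchy--Schwarz inequality it satisfies the second relation of (\ref{fluid}) on every time interval, with $\frac12\int\|\nabla_k\psi\|^2dt$ in place of $A$. Apply (\ref{JSbound}) and sum over $i$ and $k$.
\end{IEEEproof}

Suppose that each particle stores a bit in its position. Corollary \ref{additive} says that the total number of flips between definite values, at definite times, is at most $A/\ln2$. This is an estimate of the type proposed in \cite{Lloyd00}, valid in the presence of driving and interactions. It does not conflict with the low-energy computers of \cite{Jordan17}, whose gates do not occur at definite times.

The sign condition in (D) cannot be dropped from Theorem \ref{two}. On four sites, let $s=(1,1,1,1)/2$, $H_0=\Lambda|s\rangle\langle s|$ with $\Lambda$ large, and $V=\mathrm{diag}(1,-1,1,-1)$. The plane spanned by $s$ and $Vs$ is invariant, and the state $Vs$ changes only by $O(1/\Lambda)$ for $t\leq\pi$. On the orthogonal plane $H_0=0$, and the propagator at $t=\pi$ is $-1$. Hence $(1,-1,0,0)/\sqrt2$ is driven to $(0,0,1,-1)/\sqrt2+O(1/\Lambda)$, with $A=O(1/\Lambda)$.

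\subsection{Many Configurations}

Repeated use of Theorem \ref{two} gives $A_n\geq(n-1)\ln2$. The true cost is larger, because the same drift has to serve all the steps.

\begin{theorem}
\label{many}
For every trajectory and all times $t_1<\dots<t_n$ in $[0,T]$, $n\geq2$,
\begin{equation}
\label{nbound}
A\geq\ln2+(n-2)\ln\frac{3\sqrt3}{2}-2\sum_{j<l}F(\rho_{t_j},\rho_{t_l}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Denote the last sum by $\Sigma$. Set $f_j=\sqrt{\rho_{t_j}}$, $\tau_i=t_{i+1}-t_i$ and $\lambda_i=\langle f_i,e^{-\tau_iH_0}f_{i+1}\rangle$. Theorem \ref{comparison}, with $\alpha=\beta=0$ on each interval, gives
\begin{equation}
\label{product}
e^{-A}\leq\lambda_1\lambda_2\cdots\lambda_{n-1}.
\end{equation}

Consider the path with vertices $1,\dots,n$, where edge $i$ joins $i$ to $i+1$. List its edges as $i_1,\dots,i_{n-1}$ in order of nondecreasing $\tau_i$, and define the $n\times n$ matrices
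\begin{equation*}
M^0_{jl}=\langle f_j,f_l\rangle,\quad M^k_{jl}=\langle f_j,e^{-\tau_{i_k}H_0}f_l\rangle.
\end{equation*}
Their entries are nonnegative. Since $H_0\geq0$, they also satisfy $M^0\succeq M^1\succeq\dots\succeq M^{n-1}\succeq0$ in the semidefinite order.

The next step is to construct positive semidefinite matrices $L^0,\dots,L^{n-1}$ whose entries are nonincreasing in $k$. At stage $k$ we cut the edges $i_1,\dots,i_k$, which splits the path into segments. We attach a vector $\zeta_S$ to each segment $S$ and a vector $\omega_i$ to each cut edge $i$, all of them orthonormal. Then $L^k$ is the Gram matrix of the vectors
\begin{equation*}
e_j=z_j\zeta_{S(j)}+\sum_{i\text{ cut, incident to }j}\pm y_{j,i}\,\omega_i.
\end{equation*}
Here $S(j)$ is the segment containing $j$, and the sign is $+$ for $j=i$ and $-$ for $j=i+1$. The coefficients are chosen as follows.
\begin{itemize}
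\item At an interior vertex, $z_j$ equals $1$, $\sqrt3/2$ or $0$ when none, one or both of its edges are cut. We set $y_{j,i}=1/2$ for its edge that is cut first, and $y_{j,i}=\sqrt3/2$ for its edge that is cut last.
\item At $j=1$ and $j=n$, $z_j$ equals $1/\sqrt2$ before the only edge is cut and $0$ afterwards. We set $y_{j,i}=1/\sqrt2$.
\end{itemize}
The lengths $|e_j|$ do not depend on $k$. For $j\neq l$, the entry $L^k_{jl}$ is $z_jz_l$ if $j,l$ lie in one segment, $-y_{j,i}y_{l,i}$ if they are the ends of a cut edge $i$, and zero otherwise. So no entry increases with $k$. When edge $i$ is cut, the entry $(i,i+1)$ drops by
\begin{equation*}
\delta_i=z_iz_{i+1}+y_{i,i}\,y_{i+1,i},
\end{equation*}
where $z_i,z_{i+1}$ are the values just before the cut. Using first the entrywise order and then the semidefinite one, we obtain
\begin{align*}
2\delta_{i_k}\lambda_{i_k}&\leq\tr\left[(L^{k-1}-L^k)M^k\right]\\
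&\leq\tr(L^{k-1}M^{k-1})-\tr(L^kM^k).
\end{align*}
Since $\tr(L^{n-1}M^{n-1})\geq0$, summation gives
\begin{equation*}
\sum_i2\delta_i\lambda_i\leq\tr(L^0M^0)\leq n-1+2\Sigma.
\end{equation*}
The inequality of the arithmetic and geometric means then yields
\begin{equation}
\label{AMGM}
\prod_i(2\delta_i\lambda_i)\leq\left(1+\frac{2\Sigma}{n-1}\right)^{n-1}\leq e^{2\Sigma}.
\end{equation}

It remains to bound $\prod_i(2\delta_i)$ from below. Call an endpoint of an edge \emph{early} if it is an interior vertex at which this edge is cut first, and \emph{late} otherwise. At an early endpoint $(z,y)=(1,1/2)$. At a late one $(z,y)=(\sqrt3/2,\sqrt3/2)$, multiplied by $\sqrt{2/3}$ at the vertices $1$ and $n$. Apart from these two factors, $2\delta_i$ equals $5/2$, $3\sqrt3/2$ or $3$ when edge $i$ has two, one or no early endpoints. There are $n-2$ early and $n$ late endpoints in all. If $\nu$ edges have two early endpoints, then $\nu+1$ edges have none, and so
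\begin{align*}
\prod_i(2\delta_i)&=\frac23\left(\frac52\right)^{\nu}3^{\nu+1}\left(\frac{3\sqrt3}{2}\right)^{n-2-2\nu}\\
&=2\left(\frac{10}{9}\right)^{\nu}\left(\frac{3\sqrt3}{2}\right)^{n-2}.
\end{align*}
Together with (\ref{product}) and (\ref{AMGM}), this proves (\ref{nbound}).
\end{IEEEproof}

\subsection{Approaching the Bounds}

We now show that the bounds cannot be improved, even for the kinetic energy of one particle on a line.

\begin{theorem}
\label{sharp}
Let $X=\R$, $U=0$, $T>0$ and $\varepsilon>0$. There are trajectories with smooth potentials, $|V|\leq C(1+|x|)$, having the following properties.
\begin{itemize}
\item[(i)] For any given $F_0\in[0,1]$, $|F(\rho_0,\rho_T)-F_0|\leq\varepsilon$ and $A\leq(1-F_0)\ln2+\varepsilon$.
\item[(ii)] For any given $n\geq2$, the densities at $n$ suitable times have pairwise overlaps at most $\varepsilon$, and $A\leq\ln2+(n-2)\ln(3\sqrt3/2)+\varepsilon$.
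\end{itemize}
Consequently, the solution of Problem \ref{problem1} is (\ref{answer}).
\end{theorem}

The idea is to encode the configurations in fine periodic patterns, which are written and erased along the heat flow. Let $\mathcal P$ be the class of smooth positive probability densities $\sigma\leq Ce^{-|x|}$ such that all derivatives of $\ln\sigma$ are bounded. A \emph{profile} is a smooth positive $1$-periodic function $r$ with mean one. If $R$ is the primitive of $r-1$ with mean zero, we define
\begin{equation}
\label{pattern}
D_N^r\sigma=\sigma+\frac1N\frac{d}{dx}[\sigma R(Nx)]=\sigma\,[r(Nx)+O(1/N)].
\end{equation}
For $\sigma\in\mathcal P$ and large $N$, this density belongs to $\mathcal P$. We will use repeatedly the Riemann--Lebesgue lemma in the form
\begin{equation}
\label{averaging}
\lim_{N\rightarrow\infty}\int g(x)\chi(Nx)\,dx=\int g\int_0^1\chi,
\end{equation}
for integrable $g$ and bounded $1$-periodic $\chi$. The following lemma is proved in Appendix \ref{appendix2}.

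\begin{lemma}
\label{erase}
Let $\sigma\in\mathcal P$, let $r$ be a profile, and let $\delta>0$. For all large $N$ there are trajectories from $\sqrt{D_N^r\sigma}$ to $\sqrt\sigma$ and back, each of some finite duration, with
\begin{equation*}
A\leq\frac12\int_0^1r\ln r+\delta.
\end{equation*}
Their potentials are smooth with $|V|\leq C(1+|x|)$. Near the two end times, $\psi$ and $V$ are independent of $t$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{sharp}]
The trajectories of Lemma \ref{erase} can be concatenated smoothly. The total duration is immaterial, since the scaling $(t,x)\rightarrow(\ell^2t,\ell x)$ preserves the action and the overlaps. Below, profiles approximate step functions boundedly and almost everywhere.

(i) Divide the period into three intervals of lengths $(1-F_0)/2$, $(1-F_0)/2$ and $F_0$. Let $r^+$ and $r^-$ approximate the step functions with values $(2,0,1)$ and $(0,2,1)$. We follow the route $D_N^{r^+}\sigma\rightarrow\sigma\rightarrow D_N^{r^-}\sigma$. Each leg costs at most $\frac12(1-F_0)\ln2$ plus an arbitrarily small error. By (\ref{pattern}) and (\ref{averaging}), the overlap of the end densities tends to $\int_0^1\sqrt{r^+r^-}$, which is arbitrarily close to $F_0$.

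(ii) Let $\vartheta_k=1/3$ for $1\leq k\leq n-2$, $\vartheta_{n-1}=1/2$, and $I_k=[0,\vartheta_k)+\mathbb Z$. Choose profiles $r_k^+$ and $r_k^-$ approximating $\mathbf 1_{I_k}/\vartheta_k$ and $(1-\mathbf 1_{I_k})/(1-\vartheta_k)$. Starting from any $\sigma_{n-1}\in\mathcal P$, define
\begin{equation*}
\sigma_{k-1}=D_{N_k}^{r_k^+}\sigma_k,\quad\mu_{k+1}=D_{N_k}^{r_k^-}\sigma_k,\quad k=n-1,\dots,1,
\end{equation*}
and set $\mu_1=\sigma_0$. The numbers $N_{n-1},\dots,N_1$ are chosen in this order, each large enough in terms of the previous choices.

Let $\Omega_k=\{x:N_kx\in I_k\}$. By (\ref{averaging}), $\sigma_{k-1}$ has almost all of its mass in $\Omega_k$, while $\mu_{k+1}$ has almost none there. The densities $\mu_1,\dots,\mu_k$ are obtained from $\sigma_{k-1}$ by operations with index less than $k$. Again by (\ref{averaging}), these operations change the mass of the already fixed set $\Omega_k$ arbitrarily little. So the pairwise overlaps of $\mu_1,\dots,\mu_n$ can be made arbitrarily small.

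We start at $\mu_1=\sigma_0$ and, for $k=1,\dots,n-2$, follow the route
\begin{equation*}
\sigma_{k-1}\rightarrow\sigma_k\rightarrow\mu_{k+1}\rightarrow\sigma_k.
\end{equation*}
Up to an arbitrarily small error, each such stage costs at most
\begin{equation*}
\frac12\ln3+\frac12\ln\frac32+\frac12\ln\frac32=\ln\frac{3\sqrt3}{2}.
\end{equation*}
We finish with $\sigma_{n-2}\rightarrow\sigma_{n-1}\rightarrow\mu_n$, which costs $\frac12\ln2+\frac12\ln2$ in the same sense. This proves (ii), and (\ref{answer}) follows from Theorem \ref{many}.
\end{IEEEproof}

Observe that this protocol is an expansion, in which the volume occupied by $\sigma_k$ triples at every stage except the last.

\section{ORTHOGONAL STATES}
\label{orthogonal}

A short pulse can make a state orthogonal to itself by changing only its phase, with negligible action. A bound for arbitrary orthogonal states must therefore include the potential energy.

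\begin{theorem}
\label{ML}
Every trajectory satisfies
\begin{equation}
\label{MLbound}
1-\re\langle\psi_0,\psi_T\rangle\leq10\,(A+B).
\end{equation}
In particular, if $V\geq0$ and $\psi_T\perp\psi_0$, then $\overline ET\geq1/10$.
\end{theorem}

Differentiating the inner product of $\psi_t$ with a fixed state $\phi$ produces the term $\langle\phi,V\psi_t\rangle$, which $B$ does not control. We replace the inner product by the integral of
\begin{equation}
\label{G}
G(\psi,\phi)=\frac{2|\psi||\phi|}{|\psi|^2+|\phi|^2}\re(\bar\phi\psi),\quad G(0,0)=0,
\end{equation}
which is quadratically small in $\psi$. Testing an evolution against such a nonlinear function of two fields is in the spirit of the Bellman function method \cite{Carbonaro17}. The required estimate is proved in Appendix \ref{appendix3}.

\begin{lemma}
\label{Bellman}
For every trajectory and every $\phi\in\Q$, the function $\mathcal G(t)=\int G(\psi_t,\phi)$ is absolutely continuous, and for almost every $t$
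\begin{equation*}
|\dot{\mathcal G}|\leq2\E(\psi_t)+2\sqrt{\E(\psi_t)\E(\phi)}+2\int|V|\rho_t.
\end{equation*}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{ML}]
The function $t\mapsto\E(\psi_t)\in[0,\infty]$ is lower semicontinuous and integrable, so it attains a finite minimum at some time $s$. We take $\phi=\psi_s$. Then $\mathcal G(s)=1$ and $\E(\phi)\leq\E(\psi_t)$ for all $t$. If $c(t)$ is the part of $A+B$ accumulated between $s$ and $t$, Lemma \ref{Bellman} gives $1-\mathcal G(t)\leq4c(t)$.

At each point put $m=(|\psi|^2+|\phi|^2)/2$, $\xi=|\psi||\phi|/m\in[0,1]$ and $\theta=\arg(\bar\phi\psi)$. Then
\begin{equation*}
\frac12|\psi-\phi|^2=m(1-\xi\cos\theta),\quad m-G=m(1-\xi^2\cos\theta).
\end{equation*}
Since $|\xi-\frac54\xi^2|\leq\frac14$ on $[0,1]$, the first quantity is at most $5/4$ times the second. After integration we find $\|\psi_t-\phi\|^2\leq10\,c(t)$. Finally,
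\begin{equation*}
1-\re\langle\psi_0,\psi_T\rangle=\frac12\|\psi_0-\psi_T\|^2\leq\|\psi_0-\phi\|^2+\|\psi_T-\phi\|^2,
\end{equation*}
and $c(0)+c(T)=A+B$.
\end{IEEEproof}

The constant $\pi/2$ of isolated systems does not survive the driving. On two sites, let $H_0=(1-\sigma_x)/2$, with $\sigma_x$ the Pauli matrix, and let $\psi_0=(\cos\frac\pi8,-\sin\frac\pi8)$. We apply a narrow positive pulse of area $\pi$ to the second site, and then wait for a time $\pi$. In the impulsive limit the final state is $(\sin\frac\pi8,\cos\frac\pi8)\perp\psi_0$, and $\overline ET=2\pi\sin^2\frac\pi8\approx0.92$.

\section{CONCLUSION AND FUTURE WORK}

In this paper we extended the conjugate relation between time and transient energy from harmonic traps to general time-dependent potentials, for a fixed nonnegative drift of type (C) or (D). We bounded the action from below by the Jensen--Shannon divergence, and we determined the least action needed to visit $n$ configurations with vanishing overlaps. For nonnegative potentials we also obtained a Margolus--Levitin inequality for arbitrary orthogonal states.

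We have not determined the best constant $c$ in $\overline ET\geq c\,(1-|\langle\psi_0,\psi_T\rangle|)$ for nonnegative potentials. Section \ref{orthogonal} places it between $0.1$ and $0.93$. The protocols of Theorem \ref{sharp} use very unequal time steps, so the least action for equally spaced times is also left open. It would be interesting to know how much the minimum increases when the spatial resolution of the potential is limited.

\appendices

\section{}
\label{appendix1}

We justify the regularity assumed in (\ref{square}). Here (\ref{master}) is regarded as a statement about $L^1$-continuous curves of probability densities satisfying the continuity equation, with $A$ replaced by the integral in (\ref{fluid}) and with $\alpha,\beta$ bounded. Let $C_b^\infty$ denote the smooth functions that are bounded with all their derivatives.

It suffices to treat $U,\alpha\in C_b^\infty$. Indeed, a bounded $\alpha$ is a bounded almost everywhere limit of such functions, and a bounded continuous $U$ is a bounded pointwise limit of them. A general $U$ is the increasing limit of $\min(U,k)$. Both sides of (\ref{master}) pass to these limits, by the Feynman--Kac formula and dominated or monotone convergence. The condition $H_0\geq0$ plays no role in the proof of Theorem \ref{comparison}, so the approximations need not satisfy it.

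Next we use the probability kernel $\eta(x)\propto\exp(-\sqrt{1+|x|^2})$ and its rescalings. Each derivative of $\eta$ is bounded by a multiple of $\eta$. First convolve $(\rho,j)$ with it in space. This preserves the continuity equation and, by joint convexity, does not increase
\begin{equation*}
K=\int_0^T\!\!\int\left(\frac{|j|^2}{2\rho}+\frac{|\nabla\rho|^2}{8\rho}\right).
\end{equation*}
Now $\int|\nabla\rho_t|^2/\rho_t$ is finite for every $t$. Extend $\rho$ by its end values outside $[0,T]$, with $j=0$ there, and convolve in time with the one-dimensional kernel. By convexity, $K$ increases at most by the contribution of the two constant pieces, which tends to zero with the width of the time kernel. When this width and then the spatial width tend to zero, the densities converge to $\rho_t$ in $L^1$, uniformly on $[0,T]$. Their square roots converge in $L^2$. Hence the term $\iint U\rho$ and the right hand side of (\ref{master}) converge.

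We may thus assume that $\rho>0$ and that all space and time derivatives of $\ln\rho$ are bounded. Then $f_t=\sqrt{\rho_0}\,v_t$, where $v_0=e^\alpha$ and
\begin{equation*}
\partial_tv=\frac12\Delta v+\nabla\ln\sqrt{\rho_0}\cdot\nabla v-\frac{H_0\sqrt{\rho_0}}{\sqrt{\rho_0}}\,v.
\end{equation*}
The coefficients belong to $C_b^\infty$. So $v\in C_b^\infty([0,T]\times\R^d)$, and $v$ is bounded away from zero by the maximum principle. It follows that $w=\frac12\ln(\rho_t/\rho_0)-\ln v\in C_b^\infty$. Since $\rho$ and $j$ are integrable, the integrations by parts in (\ref{square}) are valid.

\section{}
\label{appendix2}

We prove Lemma \ref{erase}. To a path of profiles $r_s(y)$, $0\leq s\leq L$, with primitives $R_s$ as in (\ref{pattern}), we assign the cost
\begin{equation*}
\int_0^L\!\!\int_0^1e(s,y)\,dy\,ds,\quad e=\frac{(\partial_sR)^2}{2r}+\frac{(\partial_yr)^2}{8r}.
\end{equation*}
Along the heat flow $\partial_sr=\frac12\partial_y^2r$ we have $\partial_sR=\frac12\partial_yr$, so
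\begin{equation*}
\int_0^1e\,dy=\int_0^1\frac{(\partial_yr)^2}{4r}\,dy=-\frac12\frac{d}{ds}\int_0^1r\ln r\,dy.
\end{equation*}
We follow this flow until $r_s$ is very close to $1$ in $C^1$, at a cost of at most $\frac12\int_0^1r\ln r$. We then interpolate linearly to $1$ in unit time, at an arbitrarily small cost. Finally, we slow the path down smoothly, so that it rests briefly at its two ends and at the junction. This does not increase the first term of the cost, and increases the second arbitrarily little. The result is a smooth path from $r$ to $1$, with cost at most $\frac12\int_0^1r\ln r+\delta/2$.

For $s=N^2t$, set
\begin{equation*}
\rho_t=D_N^{r_s}\sigma,\quad j_t(x)=-N\sigma(x)\,\partial_sR_s(Nx).
\end{equation*}
The continuity equation holds exactly. Uniformly in $s$ and $x$,
\begin{align*}
\rho_t&=\sigma\,[r_s(Nx)+O(1/N)],\\
\partial_x\rho_t&=N\sigma\,[\partial_yr_s(Nx)+O(1/N)].
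\end{align*}
We realize this motion by inverse engineering, as in \cite{Torrontegui12}. Put $S=\int_0^xj/\rho$ and
\begin{equation*}
\psi=\sqrt\rho\,e^{iS},\quad V=-\partial_tS-\frac12(\partial_xS)^2+\frac{\partial_x^2\sqrt\rho}{2\sqrt\rho}.
\end{equation*}
Then $\psi$ solves (\ref{Schrodinger}). For fixed large $N$, the function $j/\rho$ and all its derivatives are bounded, and so are the derivatives of $\ln\rho$. Hence $|V|\leq C(1+|x|)$ and $\psi$ is a trajectory. Near the end times $\rho$ is constant and $S=0$. The action is
\begin{equation*}
A=\int_0^L\!\!\int\sigma(x)\,[e(s,Nx)+O(1/N)]\,dx\,ds,
\end{equation*}
and by (\ref{averaging}) it tends to the cost of the path of profiles. Time reversal and complex conjugation give the opposite trajectory.

\section{}
\label{appendix3}

We prove Lemma \ref{Bellman}. For complex numbers $\psi,\phi\neq0$, write $z=\psi/\phi=re^{i\theta}$, $p=1/(1+r^2)$ and $q=1-p$. Then $G=2q|\phi|^2\cos\theta$. We use
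\begin{equation*}
z\partial_z=\tfrac12(r\partial_r-i\partial_\theta),\quad\bar z\partial_{\bar z}=\tfrac12(r\partial_r+i\partial_\theta)
\end{equation*}
and $r\partial_rp=-2pq$ to find
\begin{equation}
\label{Gamma}
\Gamma:=\frac{\partial G}{\partial\bar\psi}=\psi k,\quad k=p\,(2p\cos\theta-i\sin\theta).
\end{equation}
This derivative extends continuously by zero to $\psi\phi=0$, and $|\Gamma|\leq2|\psi|$. Differentiating once more,
\begin{equation*}
d\Gamma=(k+k_1)\,d\psi+k_2\frac{\psi}{\bar\psi}\,d\bar\psi-k_1\frac{\psi}{\phi}\,d\phi-k_2\frac{\psi}{\bar\phi}\,d\bar\phi,
\end{equation*}
where
\begin{align*}
k_1&=z\partial_zk=-\frac p2\left[(1+8pq)\cos\theta-2i\sin\theta\right],\\
k_2&=\bar z\partial_{\bar z}k=\frac p2\left[(1-8pq)\cos\theta-2i(p-q)\sin\theta\right].
\end{align*}
Observe that $k+k_1$ is real and bounded. Moreover $rp=\sqrt{pq}\leq1/2$, and $\sqrt{pq}\,|p-q|\leq1/4$ because $4pq+(p-q)^2=1$. Hence
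\begin{equation*}
|k_2|\leq1,\quad r|k_1|\leq\frac34,\quad r|k_2|\leq\frac14.
\end{equation*}
We integrate $d\Gamma$ along segments that avoid the set $\psi\phi=0$, which has real codimension two, and extend the result by continuity. It follows that $\Gamma$ is Lipschitz on $\mathbb C^2$, and that the increments between any two points satisfy
\begin{equation}
\label{increment}
\left|\im\left(\overline{\delta\Gamma}\,\delta\psi\right)\right|\leq|\delta\psi|^2+|\delta\psi||\delta\phi|.
\end{equation}
In particular, $\Gamma(\psi,\phi)\in\Q$ for $\psi,\phi\in\Q$, with norm at most $C(\|\psi\|_\Q+\|\phi\|_\Q)$.

We next write $\E$ as a sum of squared increments. In case (C), the Allegretto--Piepenbrink theorem \cite[Sec.~C.8]{Simon82} states that $H_0\geq0$ implies the existence of a positive distributional solution of $H_0h=0$. This solution is $C^1$, since $U$ is locally bounded. Integration by parts gives
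\begin{equation*}
\E(\psi)=\frac12\int h^2|\nabla(\psi/h)|^2
\end{equation*}
on the form core $C_c^\infty$, and hence on $\Q$. In case (D), the Perron--Frobenius theorem gives on each irreducible block a positive eigenvector $h$ with a nonnegative eigenvalue. Denoting the eigenvalue of the block of $x$ by $\epsilon_x$, we have
\begin{equation*}
\E(\psi)=\sum_{\{x,y\}}W_{xy}h_xh_y\left|\frac{\psi_x}{h_x}-\frac{\psi_y}{h_y}\right|^2+\sum_x\epsilon_x|\psi_x|^2.
\end{equation*}
The terms of the last sum are squared increments from the origin. By homogeneity, $\Gamma(\psi,\phi)/h=\Gamma(\psi/h,\phi/h)$. We apply (\ref{increment}) to each term in case (D), and to difference quotients in case (C). The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{formbound}
|\im\E(\Gamma(\psi,\phi),\psi)|\leq\E(\psi)+\sqrt{\E(\psi)\E(\phi)}.
\end{equation}

Finally, (\ref{Schrodinger}) yields
\begin{equation}
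\label{chain}
\dot{\mathcal G}=2\im\E(\Gamma,\psi_t)+2\int V\im(\bar\Gamma\psi_t),
\end{equation}
with $\Gamma=\Gamma(\psi_t,\phi)$. To justify this, mollify $\psi$ in time on a compact subinterval of $(0,T)$. The functional $\int G(\cdot,\phi)$ is $C^1$ on $L^2$, so the ordinary chain rule applies. The mollifications of $\psi$ and $V\psi$ converge strongly in $L^2_t\Q$ and $L^1_tL^2$, respectively. The corresponding functions $\Gamma$ converge in $C_tL^2$ and are bounded in $L^2_t\Q$, so they converge weakly there. This proves (\ref{chain}) in integrated form, and continuity extends it to $[0,T]$.

By (\ref{Gamma}), $|\im(\bar\Gamma\psi)|=p|\sin\theta||\psi|^2\leq|\psi|^2$. The lemma now follows from (\ref{formbound}) and (\ref{chain}).

\end{document}
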